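# Extremal Dependence-Based Specification Testing with Many Lags, Few Extremes and Slow Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga (2021) checks a conditional location–scale model by looking for serial dependence among the $k$ largest of its $n$ absolute residuals. His $\chi^2$-limit is derived for a fixed number $D$ of lags, $k/\sqrt n\to\infty$, Pareto-type innovations and a root-$n$ consistent estimator. We relax all four restrictions. We first prove that parameter estimation has no asymptotic effect on any polynomial of bounded degree in the exceedance indicators, for light and heavy tails alike. For any $D=o(n)$, a corrected Portmanteau statistic is then shown to be asymptotically $\chi^2_D$ if and only if $Dk^2/n\to\infty$. For fixed $D$ and APARCH models, the original tests remain valid for an estimator with polynomial rate $a_n$ whenever $a_nk/\sqrt n\to0$. This condition is sharp: after Gaussian quasi-maximum likelihood estimation of a GARCH(1,1) model with $t_\alpha$-innovations, $2<\alpha<4$, the $\chi^2$-limit holds exactly when $k=o(n^{3/2-2/\alpha})$.

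## 1 Motivation

Location–scale models of the ARMA–GARCH type underlie most forecasts of financial risk. These forecasts presume that large standardized innovations do not cluster in time. Classical diagnostics, such as that of Li and Mak (1994), examine autocorrelations of squared residuals. They need a correction for parameter estimation and are not aimed at the tails.

The extremogram of Davis and Mikosch (2009) measures clustering of extremes directly. Davis et al. (2012) apply it to GARCH residuals as an informal check. Further limit theory for observed series is given by Mikosch and Zhao (2015) and Scheffel et al. (2026). For residuals, the closest result we know is that of Hoga (2021), whose Portmanteau statistics have nuisance parameter-free limits. Estimation effects are also known to vanish for univariate tail quantities (Chan et al., 2007; Hill, 2015; Hoga, 2019). Outside the tails, Tao et al. (2026) deal with them by sample splitting.

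Hoga's theorem leaves several common situations open. It excludes Gaussian innovations. It excludes the Gaussian quasi-maximum likelihood (QML) estimator when the fourth moment is infinite. It also excludes long lags and high thresholds. We treat these cases as follows.

| | Hoga (2021) | This paper |
|---|---|---|
| Lags | $D$ fixed | any $D=o(n)$ |
| Number of extremes | $k^2/n\to\infty$ | $Dk^2/n\to\infty$, which is also necessary |
| Tail of the innovations | $xf(x)/\overline F(x)\to\alpha$ | $xf(x)/\overline F(x)^{1/2}\to0$ |
| Estimator (APARCH, heavy tails, $D$ fixed) | root-$n$ | error $o_P(\sqrt n/k)$, which is sharp |

We also have to replace Hoga's high-level approximability assumption, because it is too weak to imply his theorem (Remark 1). We verify the replacement for APARCH and ARMA–GARCH models with positive volatility coefficients.

Our main tool is an inequality for polynomials of Bernoulli variables that are altered on a small set depending on the past. It rests on the Fourier–Walsh expansion (O'Donnell, 2014). Several other ideas are borrowed. Conditioning on the number of exceedances follows the comparison of a slice with the Boolean cube in Filmus et al. (2015); see also Filmus and Mossel (2015). The martingale treatment of many lags follows Hong (1996). Our variance correction parallels that for Pearson's statistic in sparse tables (Morris, 1975). Bracketing residual indicators is standard for residual empirical processes (e.g., Koul and Ling, 2006).

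Section 2 gives the validity results. Section 3 computes the estimation effect when it does not vanish, and Section 4 concludes. The Appendices contain the proofs.

## 2 Main Results

### 2.1 Location–Scale Model

All results are derived under the null hypothesis that
$$Y_t=\mu_t(\theta^\circ)+\sigma_t(\theta^\circ)\varepsilon_t .\tag{1}$$
Here $Y_t$ is adapted to a filtration $(\mathcal F_t)$, which may include exogenous variables. The quantities $\mu_t=\mu_t(\theta^\circ)$ and $\sigma_t=\sigma_t(\theta^\circ)>0$ are $\mathcal F_{t-1}$-measurable. The $\varepsilon_t$ are i.i.d. with mean zero and unit variance, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Let $F$ be the distribution function of $|\varepsilon_t|$, and let $\overline F=1-F$.

**Assumption 1.** $F$ has an infinite upper endpoint and is absolutely continuous on some $[x_0,\infty)$ with density $f$. Moreover,
$$L(x):=\sup_{y\ge x}\frac{(1+y)f(y)}{\overline F(y)^{1/2}}\to0\qquad(x\to\infty).$$

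This covers normal, generalized error and (skewed) Student innovations. By the Cauchy–Schwarz inequality applied to $xf(x)=-\int_x^\infty(yf(y))'dy$, the last requirement holds whenever $f$ has finite Fisher information for scale. It is also implied by
$$\limsup_{x\to\infty}xf(x)/\overline F(x)<\infty,\tag{2}$$
which in turn is weaker than Hoga's von Mises condition.

**Assumption 2.** $|\widehat\theta-\theta^\circ|=O_P(a_n)$ for a deterministic sequence with $n^{-1/2}\le a_n\to0$.

Let $\widehat\mu_t(\theta)$ and $\widehat\sigma_t(\theta)$ be the feasible, $\mathcal F_{t-1}$-measurable versions of the conditional mean and volatility. The residuals are $\widehat\varepsilon_t=[Y_t-\widehat\mu_t(\widehat\theta)]/\widehat\sigma_t(\widehat\theta)$. For $\eta>0$, put
$$e_t=\sup_{|\theta-\theta^\circ|\le\eta a_n}\Big\{\Big|\log\frac{\widehat\sigma_t(\theta)}{\sigma_t}\Big|+\frac{|\widehat\mu_t(\theta)-\mu_t|}{\sigma_t}\Big\}.$$

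**Assumption 3.** For each $\eta>0$, $e_t$ is $\mathcal F_{t-1}$-measurable, $\max_{t\le n}e_t=O_P(1)$, and $\sum_{t\le n}e_t^2=O_P(na_n^2)$.

For root-$n$ estimators, the two bounds reduce to $\sum_te_t^2=O_P(1)$. No stationarity or mixing is required. Appendix A verifies the assumption for APARCH and ARMA–GARCH models.

### 2.2 The Exceedance Indicators and their Polynomials

Let $k=k(n)$ be an integer, $p=k/n$ and $q=1-p$.

**Assumption 4.** $k\to\infty$, $p\to0$, and $\sqrt n\,a_nL\big(F^{\leftarrow}(1-Mp)/M\big)\to0$ for each $M\ge1$.

If $a_n=n^{-1/2}$, the last condition follows from Assumption 1, so every intermediate sequence $k$ is allowed. Under (2), the factor $L(\cdot)$ is $O(\sqrt p)$, so $a_n\sqrt k\to0$ suffices.

Let $\widehat I_t(x)$ indicate that $|\widehat\varepsilon_t|$ is among the $\lfloor kx\rfloor$ largest absolute residuals, with ties broken arbitrarily. Write $\widehat I_t=\widehat I_t(1)$ and $\widehat I=(\widehat I_1,\dots,\widehat I_n)$. Define $\widetilde I$ in the same way from the $|\varepsilon_t|$, with ties broken at random. Then $\widetilde I$ marks a uniformly distributed $k$-subset of $\{1,\dots,n\}$. Finally, let $J$ be a vector of $n$ i.i.d. Bernoulli$(p)$ variables.

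**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $T_n$ be deterministic polynomials in $n$ variables whose degrees are bounded in $n$. Then*
$$T_n(\widehat I)-T_n(\widetilde I)=o_P\big(\{\operatorname{Var}T_n(J)\}^{1/2}\big).$$

The proof is in Appendix B. Nothing is assumed about the coefficients of $T_n$. The theorem therefore applies to Portmanteau statistics with any number of lags and any weights, and to counts of runs of a given length. The law of $T_n(\widetilde I)$ is the permutation law, which is free of nuisance parameters.

### 2.3 A Portmanteau-Type Test with Many Lags

The estimator of the pre-asymptotic tail copula at lag $d$ and Hoga's statistic are
$$\widehat\Lambda_n^{(d)}(x,y)=\frac1k\sum_{t=d+1}^n\widehat I_t(x)\widehat I_{t-d}(y),\qquad
\mathcal P_n^{(D)}(x,y)=\frac n{xy}\sum_{d=1}^D\big[\widehat\Lambda_n^{(d)}(x,y)-pxy\big]^2 .$$
For many lags we take $x=y=1$. To remove edge effects, we count pairs circularly: $C_d=\sum_{t=1}^n\widehat I_t\widehat I_{t-d}$, with indices modulo $n$. Define
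$$\mathcal Q_n=\sum_{d=1}^D\frac{(C_d-np^2)^2}{np^2q^2},\qquad
\mathcal Q_n^*=D+\frac{\mathcal Q_n-D}{\sqrt{1+n/(2k^2)}} .$$
The rescaling accounts for the kurtosis of $C_d$ when joint exceedances are rare.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $1\le D=D(n)=o(n)$.*

*(i) The approximation*
$$\sup_{z}\big|P\{\mathcal Q_n^*\le z\}-P\{\chi^2_D\le z\}\big|\to0\tag{3}$$
*holds if and only if $Dk^2/n\to\infty$.*

*(ii) If $k/\sqrt n\to\infty$, $D=o(\sqrt n)$ and $D=o(n^2/k^2)$, then (3) also holds for the uncorrected statistic $\mathcal P_n^{(D)}(1,1)$.*

Appendix C contains the proof. The quantity $Dk^2/n$ is approximately the expected number of pairs of exceedances at most $D$ periods apart. Thus only the total count over all lags must diverge, and the expected count at each lag may tend to zero. With enough lags, $k$ can grow arbitrarily slowly.

### 2.4 Pointwise and Functional Tests with Fixed Lags

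Hoga's functional statistic is
$$\mathcal F_n^{(D)}=n\sum_{d=1}^D\int_\iota^{1-\iota}\big[\widehat\Lambda_n^{(d)}(2-2z,2z)-4pz(1-z)\big]^2dz .$$

**Theorem 3.** *Let $D$ be fixed, $k/\sqrt n\to\infty$ and $k/n\to0$. Suppose that one of the following holds:*

*(a) Assumptions 1–4;*

*(b) (1) is the APARCH model of Appendix A, Assumption 1 and (2) hold, Assumption 2 holds with $a_n=O(n^{-c})$ for some $c>0$, and $a_nk/\sqrt n\to0$.*

*Then, for all $x,y>0$ and $\iota\in[0,1/2)$,*
$$\mathcal P_n^{(D)}(x,y)\xrightarrow{d}\chi_D^2,\qquad
\mathcal F_n^{(D)}\xrightarrow{d}4\sum_{d=1}^D\int_\iota^{1-\iota}B_d^2(z)\,dz,$$
*where the $B_d$ are independent Brownian bridges.*

The proof is in Appendix D. Case (a) gives both of Hoga's limits for light and heavy tails, and it permits $\iota=0$. In case (b), the estimator may converge much more slowly than $k^{-1/2}$. For instance, if $k=\lfloor n^{0.6}\rfloor$, any rate $a_n=o(n^{-0.1})$ suffices.

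## 3 The Estimation Effect in GARCH(1,1) Models

We now show that the rate in Theorem 3(b) cannot be improved. Consider a strictly stationary GARCH(1,1) model, $\sigma_t^2=\alpha_0+\alpha_1Y_{t-1}^2+\beta_1\sigma_{t-1}^2$, in which the true value of $\theta=(\alpha_0,\alpha_1,\beta_1)'$ has positive entries. Put
$$g_t=\nabla_\theta\log\sigma_t(\theta^\circ),\qquad g_\infty=\big(0,1/(2\alpha_1^\circ),0\big)',\qquad \mathbf c=g_\infty-Eg_t .$$
The first entry of $\mathbf c$ is negative, so $\mathbf c\neq0$.

**Theorem 4.** *Suppose Assumption 1 holds with $xf(x)/\overline F(x)\to\alpha\in(0,\infty)$, and Assumption 2 holds with $a_n=O(n^{-c})$ for some $c>0$. If $k/n\to0$ and $\tau_n=a_nk/\sqrt n$ is bounded away from zero, then*
$$\sqrt n\big[\widehat\Lambda_n^{(1)}(1,1)-p\big]=\mathcal Z_n-\alpha\frac{k}{\sqrt n}\,\mathbf c'(\widehat\theta-\theta^\circ)+o_P(\tau_n),\qquad \mathcal Z_n\xrightarrow{d}N(0,1).$$

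Theorem 4 and the next corollary are proved in Appendix E. Suppose the innovations are standardized Student $t_\alpha$ with $2<\alpha<4$, and $\alpha_1^\circ+\beta_1^\circ<1$. Hall and Yao (2003, Theorem 2.1) show that the Gaussian QML estimator then satisfies
$$n^{1-2/\alpha}(\widehat\theta-\theta^\circ)\xrightarrow{d}\mathbf W,\quad\text{where $\mathbf u'\mathbf W$ is non-degenerate $(\alpha/2)$-stable for all $\mathbf u\ne0$.}\tag{4}$$
The non-degeneracy follows from their series representation of $\mathbf W$, whose i.i.d. directions are distributed as a multiple of $(Eg_tg_t')^{-1}g_t$. See also Mikosch and Straumann (2006, Theorem 4.4).

**Corollary 1.** *Consider this GARCH(1,1) model with $t_\alpha$-innovations and an estimator satisfying (4). Let $D$ be fixed, $k/\sqrt n\to\infty$ and $k/n\to0$. Then $\mathcal P_n^{(D)}(1,1)\xrightarrow{d}\chi_D^2$ if and only if $k=o(n^{3/2-2/\alpha})$. If $k/n^{3/2-2/\alpha}\to\infty$, then $\mathcal P_n^{(D)}(1,1)\to\infty$ in probability.*

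Valid choices of $k$ thus exist for every $\alpha\in(2,4)$. For $\alpha=3$, one needs $k=o(n^{5/6})$. The rule $k=\lfloor0.11n^{0.99}\rfloor$, which Hoga recommends for root-$n$ estimators, has size tending to one when $\alpha\le3.92$.

**Remark 1.** Assumption 3 of Hoga (2021, arXiv version) only requires the residual errors to be uniformly $o_P(1)$, apart from an initial stretch. This is not enough. Take the model above with Student innovations, known $\alpha_1$ and $\beta_1$, and $\alpha_0=1+\vartheta^{1/3}$. Let $\vartheta^\circ=0$, $\widehat\vartheta=n^{-1/2}$ and $k=\lfloor n^{0.9}\rfloor$. By (A.1) below, all of Hoga's assumptions hold for the parameter $\vartheta$. Yet Theorem 4 with $a_n=n^{-1/6}$ gives $\mathcal P_n^{(D)}(1,1)\to\infty$. The gap is in the proof of his Lemma 3, where a moment inequality for centered sums is applied to uncentered indicators. Theorem 3 confirms his conclusions for the models of Appendix A.

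## 4 Conclusion

Tests based on residual extremes are valid for light tails, for any $o(n)$ lags, and for estimators much slower than root-$n$. The conditions on the number of extremes and on the estimator's rate are both sharp, the latter in the GARCH(1,1) model with fixed $D$. For growing $D$, we have treated only $x=y=1$, and we do not claim that the rate in Assumption 4 is necessary there. Power and finite-sample accuracy are not studied here.

## Appendix A: APARCH and ARMA–GARCH Models

In the Appendices, $C<\infty$ and $\rho\in(0,1)$ are generic constants, and "w.p.a.1" means with probability approaching one. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable.

The APARCH model of finite order has $\mu_t\equiv0$ and
$$h_t:=\sigma_t^{\delta^\circ}=\alpha_0+\sum_i\big\{\alpha_{+,i}(Y_{t-i})_+^{\delta^\circ}+\alpha_{-,i}(Y_{t-i})_-^{\delta^\circ}\big\}+\sum_i\beta_ih_{t-i},$$
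with $\delta^\circ>0$ known. GARCH is the case $\delta^\circ=2$, $\alpha_{+,i}=\alpha_{-,i}$. We require positive true coefficients, $\sum_i\beta_i^\circ<1$, and a non-anticipative stationary ergodic solution with a finite moment of some positive order. This moment is a standard consequence of a negative top Lyapunov exponent; see Berkes et al. (2003, Lemma 2.3) for GARCH.

In the ARMA–GARCH model, $Y_t$ is a causal and invertible ARMA process. Its errors $\zeta_t=\sigma_t\varepsilon_t$ follow a GARCH model with positive coefficients and $E\zeta_t^2<\infty$. In both models, the feasible recursions start from zero.

**Theorem 5.** *(i) In the APARCH model, fix $\eta>0$, $D\ge1$ and $\ell\ge1$. For large $n$,*
$$e_t\le a_nG_t+\rho^t\Gamma,\tag{A.1}$$
*where $\Gamma<\infty$ is $\mathcal F_0$-measurable, and $G_t\geq1$ is stationary and $\mathcal F_{t-D-1}$-measurable with $EG_t^\ell<\infty$. Assumption 3 holds if $a_n=O(n^{-c})$ for some $c>0$.*

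*(ii) In the ARMA–GARCH model, Assumption 3 holds with $a_n=n^{-1/2}$.*

**Proof.** Write $a=a_n$ and let $|\theta-\theta^\circ|\le\eta a$.

(i) Iterating the recursion gives
$$h_t(\theta)=c_0(\theta)+\sum_{j\ge1}\sum_\pm c_j^\pm(\theta)(Y_{t-j})_\pm^{\delta^\circ}.$$
Here $c_0$ is smooth and positive. Each $c_j^\pm\le C\rho^j$ is a polynomial in $\theta$ of degree at most $j$ with non-negative coefficients. Since $\theta^\circ$ has positive entries, the $j$-th term changes by a factor between $(1-Ca)^{j+1}$ and $(1+Ca)^{j+1}$ when $\theta^\circ$ is replaced by $\theta$.

Let $\pi_j$ be the share of the $j$-th term in $h_t(\theta^\circ)$. Using $\log x\le x-1$ for the upper bound and Jensen's inequality for the lower bound,
$$|\log(h_t(\theta)/h_t)|\le Ca\sum_{j\ge0}(j+1)(1+Ca)^j\pi_j .$$
For $j\le D$ we use $\pi_j\le1$. For $j>D$ we use $\pi_j\le\pi_j^s\le C\rho^{sj}|Y_{t-j}|^{s\delta^\circ}$, where $s\in(0,1]$. For large $n$, this gives the bound $aG_t$ with
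$$G_t=C\Big(1+\sum_{j>D}\rho^{sj/2}|Y_{t-j}|^{s\delta^\circ}\Big).$$
This variable has an $\ell$-th moment if $s$ is small.

The zero initial values change $h_t(\theta)$ by at most $\rho^t\Gamma$, and both versions of $h_t(\theta)$ are bounded below. This proves (A.1). Hence $\sum_te_t^2=O_P(na^2+1)$. Taking $\ell>1/c$ gives $a\max_{t\le n}G_t=o_P(1)$.

(ii) The AR$(\infty)$ coefficients and their derivatives decay geometrically, uniformly near $\theta^\circ$. Thus
$$|\widehat\mu_t(\theta)-\mu_t|=|\widehat\zeta_t(\theta)-\zeta_t|\le\Delta_t:=Ca\sum_{j\ge1}\rho^j|Y_{t-j}|+C\sum_{j\ge t}\rho^j|Y_{t-j}|,$$
and $\sum_{t\le n}E\Delta_t^2=O(1)$. The volatility $\widehat\sigma_t(\theta)$ is bounded below. It is a weighted Euclidean norm of $(1,\widehat\zeta_{t-1},\dots,\widehat\zeta_1)$ with geometrically decaying weights. Replacing $\widehat\zeta$ by $\zeta$ therefore changes $\log\widehat\sigma_t(\theta)$ by at most $C(\sum_{j<t}\rho^j\Delta_{t-j}^2)^{1/2}$. What remains is a pure GARCH recursion, to which (i) applies. So $\sum_te_t^2=O_P(1)$. ∎

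## Appendix B: Proof of Theorem 1

Put $V_t=\overline F(|\varepsilon_t|)/p$ and $\widehat V_t=\overline F(|\widehat\varepsilon_t|)/p$. At atoms of $F$ below $x_0$, we define $V_t$ by the randomized probability transform and enlarge $\mathcal F_t$ accordingly. Then $V_t$ is uniform on $[0,1/p]$ and independent of $\mathcal F_{t-1}\vee\sigma(V_u:u>t)$. We take $J_t=1\{V_t\le1\}$, and $\widetilde I$ marks the $k$ smallest $V_t$.

Let $N(v)=\#\{t:V_t\le v\}$ and $\widehat N(v)=\#\{t:\widehat V_t\le v\}$. Let $\widetilde v$ and $\widehat v$ be the $k$-th smallest of the $V_t$ and of the $\widehat V_t$, respectively.

For adapted indicators $\xi_t$, call $\Pi=\sum_tP\{\xi_t=1\mid\mathcal F_{t-1}\}$ the *compensator*. For $u>0$,
$$P\Big\{\sum_t\xi_t\ge1,\ \Pi\le u\Big\}\le u,\qquad P\Big\{\sum_t\xi_t\ge3u,\ \Pi\le u\Big\}\le e^{-u}.\tag{B.1}$$
The first bound follows by stopping. The second holds because $\exp(\sum\xi_t-(e-1)\Pi)$ is the terminal value of a supermartingale started at one.

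Call a predictable array $\omega_t\in[0,1]$ *$K$-admissible* if, w.p.a.1,
$$|\widehat V_t-V_t|\le\omega_t\quad\text{for all $t\le n$ with }\min(V_t,\widehat V_t)\le K .$$

We need three propositions, which are proved in Appendix B.1. The first two are under Assumptions 1–4.

**Proposition 1.** *For each $K\ge1$, there is a $K$-admissible array with $p\sum_t\omega_t^2\le\kappa_n^2$, where $\kappa_n\to0$ is deterministic.*

**Proposition 2.** *Let $Z_n=(N(1)-k)/\sqrt k$. Uniformly for $h$ in compact sets,*
$$N(1+h/\sqrt k)=N(1)+h\sqrt k+o_P(\sqrt k).\tag{B.2}$$
*Both $\widetilde v$ and $\widehat v$ equal $1-Z_n/\sqrt k+o_P(k^{-1/2})$.*

**Proposition 3.** *Let $p\le1/2$, and let $T$ be a polynomial of degree at most $r$ with $s^2=\operatorname{Var}T(J)$. Let $h>0$ and let $w_t\ge1$ be predictable. Put*
$$A=\{t:|V_t-1|\le hw_t/\sqrt k\},\qquad w(B)=\sum_{t\in B}w_t .$$
*There are variables $\Xi_j\ge0$ with $E\Xi_j\le\binom rj(4h/\sqrt k)^js^2$ such that the following holds. For all $y,y'\in\{0,1\}^n$ that agree with $J$ outside $A$, and $B=\{t:y_t\ne y_t'\}$,*
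$$|T(y)-T(y')|\le\sum_{j=1}^r\big\{w(B)\,w(A)^{j-1}\,\Xi_j\big\}^{1/2}.$$

**Proof of Theorem 1.** Take $\omega_t$ from Proposition 1 with $K=3$, and put $w_t=1+\sqrt k\,\omega_t$. Fix $h\ge1$ and define $A$ as in Proposition 3. We work on the event where the admissibility bound holds and both $|\widehat v-1|$ and $|\widetilde v-1|$ are less than $h/\sqrt k$. By Proposition 2, its limiting probability is arbitrarily close to one for large $h$.

On this event, $\widehat I$ and $\widetilde I$ agree with $J$ outside $A$. Hence $B=\{t:\widehat I_t\ne\widetilde I_t\}\subset A$. Moreover, each $t\in B$ satisfies $|V_t-\widetilde v|\le|\widehat v-\widetilde v|+\omega_t$.

Since $P\{t\in A\mid\mathcal F_{t-1}\}\le2hpw_t/\sqrt k$,
$$Ew(A)\le\frac{2hp}{\sqrt k}E\sum_tw_t^2\le4h\sqrt k\,(1+\kappa_n^2).$$

To bound $w(B)$, fix $\delta>0$. If $\sqrt k\,\omega_t>\delta$, then $w_t\le(1+1/\delta)\sqrt k\,\omega_t$. The expected total weight of such indices in $A$ is thus at most
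$$2h(1+1/\delta)^2\kappa_n^2\sqrt k=o(\sqrt k).$$
The other indices in $B$ have weight at most $1+\delta$. W.p.a.1, they all satisfy $|V_t-\widetilde v|\le2\delta/\sqrt k$. By (B.2), there are at most $4\delta\sqrt k+o_P(\sqrt k)$ of them. As $\delta$ is arbitrary, $w(B)=o_P(\sqrt k)$.

With $s^2=\operatorname{Var}T_n(J)$, the $j$-th term in the bound of Proposition 3 is therefore
$$\big\{o_P(k^{1/2})\,O_P(k^{(j-1)/2})\,O_P(k^{-j/2}s^2)\big\}^{1/2}=o_P(s).\qquad∎$$

### B.1 Proofs of Propositions 1–3

**Proof of Proposition 1.** Fix $\eta>0$ and $M\ge K$, and consider the event
$$\mathcal E=\{|\widehat\theta-\theta^\circ|\le\eta a_n,\ \max_te_t\le\log(M/2)\}.$$
Let $\psi(x)=\log(1+x)$. This function is 1-Lipschitz, and $|\psi(ux)-\psi(x)|\le|\log u|$ for $u>0$. So, on $\mathcal E$,
$$|\psi(|\widehat\varepsilon_t|)-\psi(|\varepsilon_t|)|\le e_t.\tag{B.3}$$

Suppose $\min(V_t,\widehat V_t)\le K$. Then one of $|\varepsilon_t|$ and $|\widehat\varepsilon_t|$ is at least $b_n=F^\leftarrow(1-Mp)$. By (B.3), both are at least $b_n/M$ for large $n$. On $[\psi(x),\infty)$, the function $(\overline F\circ\psi^{-1})^{1/2}$ is Lipschitz with constant $L(x)$. Therefore
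$$|\widehat V_t^{1/2}-V_t^{1/2}|\le z_t:=L(b_n/M)\,e_t/\sqrt p .$$
By Assumptions 3 and 4, $p\sum_tz_t^2=o_P(1)$.

Let $c_K=2\sqrt K+1$. The events $\{c_Kz_t>1,\ V_t^{1/2}\le\sqrt K+z_t\}$ have compensator at most $Cp\sum_tz_t^2$. By (B.1), w.p.a.1 none of them occurs. In that case, on $\mathcal E$, every $t$ with $\min(V_t,\widehat V_t)\le K$ has $c_Kz_t\le1$ and
$$|\widehat V_t-V_t|\le(2\sqrt K+z_t)z_t\le c_Kz_t .$$
Put $\omega_t=\min(c_Kz_t,1)$.

We can choose $\eta$ and $M$ to make $\liminf P(\mathcal E)$ arbitrarily close to one. A diagonal argument thus gives an admissible array with $p\sum\omega_t^2=o_P(1)$. Choose $\kappa_n\to0$ such that $p\sum\omega_t^2\le\kappa_n^2$ w.p.a.1. Finally, set $\omega_t=0$ from the first $t$ at which $p\sum_{u\le t}\omega_u^2>\kappa_n^2$. This preserves predictability and admissibility. ∎

**Proof of Proposition 2.** For fixed $h$, (B.2) follows from Chebyshev's inequality. For $v=1+h/\sqrt k$, we have w.p.a.1 that
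$$|\widehat N(v)-N(v)|\le\#\{t:|V_t-v|\le\omega_t\}.$$
The right-hand side has mean at most $2pE\sum\omega_t\le2\kappa_n\sqrt k$. So (B.2) also holds with $\widehat N$ on the left. Monotonicity in $h$ makes both expansions locally uniform. Since $Z_n=O_P(1)$, inverting them gives the expansions of $\widetilde v$ and $\widehat v$. ∎

**Proof of Proposition 3.** We may take $T$ multilinear. For $S\subset\{1,\dots,n\}$, the mixed derivative $\partial_ST$ does not depend on the coordinates in $S$. Define
$$\Xi_j=\sum_{S\subset A,\ |S|=j}\frac{(\partial_ST(J))^2}{\prod_{t\in S}w_t}.$$

Taylor's formula gives $T(y)=\sum_S\partial_ST(J)\prod_{t\in S}(y_t-J_t)$. The products for $y$ and $y'$ coincide unless $S\subset A$ and $S\cap B\ne\emptyset$. In that case one product is zero, and the other is at most one in modulus. The sum of $\prod_{t\in S}w_t$ over such $S$ of size $j$ is at most $w(B)w(A)^{j-1}$. The asserted inequality now follows from the Cauchy–Schwarz inequality.

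To bound $E\Xi_j$, fix $S=\{t_1<\dots<t_j\}$ and consider
$$E\Big[(\partial_ST(J))^2\prod_{i=1}^j\frac{1\{t_i\in A\}}{w_{t_i}}\Big].$$
Condition on $\mathcal F_{t_j-1}\vee\sigma(V_u:u>t_j)$. Everything except $1\{t_j\in A\}$ is measurable with respect to this $\sigma$-field. The $j$-th factor has conditional mean at most $2hp/\sqrt k$. Repeating the step for $t_{j-1},\dots,t_1$ bounds the expectation by $(2hp/\sqrt k)^jE(\partial_ST(J))^2$.

Now expand $T(J)=\sum_Ub_U\prod_{t\in U}X_t$, where $X_t=(J_t-p)/\sqrt{pq}$. The monomials are orthonormal, so
$$\sum_{|S|=j}E(\partial_ST(J))^2=(pq)^{-j}\sum_U\binom{|U|}jb_U^2\le(pq)^{-j}\binom rjs^2 .$$
Since $q\ge1/2$, the bound on $E\Xi_j$ follows. ∎

## Appendix C: Proof of Theorem 2

For $y\in\{0,1\}^n$, put $X_t=(y_t-p)/\sqrt{pq}$. Then $X_t^2=1+\gamma X_t$, where $\gamma=(q-p)/\sqrt{pq}$ and $\gamma^2\sim1/p$. With indices modulo $n$, define the polynomial
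$$T_n(y)=\gamma^2\sum_{d=1}^D\sum_{t=1}^nX_tX_{t-d}+2\sum_{d=1}^D\sum_{s<t}X_tX_{t-d}X_sX_{s-d},$$
and let $s_n^2=2n^2D+nD/p^2$.

At $y=\widehat I$ we have $\sum_tX_t=0$ and $n\mathcal Q_n=\sum_d(\sum_tX_tX_{t-d})^2$. Expanding the squares gives $n(\mathcal Q_n-D)=T_n(\widehat I)$. Equivalently,
$$(\mathcal Q_n^*-D)/\sqrt{2D}=T_n(\widehat I)/s_n.\tag{C.1}$$

The following two propositions are proved in Appendix C.1.

**Proposition 4.** *If $k\to\infty$, $p\to0$ and $D=o(n)$, then $\operatorname{Var}T_n(J)\sim s_n^2$. If also $D\to\infty$ and $Dk^2/n\to\infty$, then $(T_n(J)/s_n,Z_n)\xrightarrow{d}N(0,I_2)$.*

**Proposition 5.** *Under all the conditions of Proposition 4, $T_n(\widetilde I)/s_n\xrightarrow{d}N(0,1)$.*

**Proof of Theorem 2.** We use the fact that
$$\sup_{D,z}P\{|\chi_D^2-z|\le\delta\sqrt D\}\to0\qquad(\delta\to0).\tag{C.2}$$
In particular, $o_P(\sqrt D)$ perturbations do not affect (3).

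*Comparison of the statistics.* W.p.a.1, $\widehat I_t\le1\{V_t\le3\}$ for all $t$. The wrap-around count $C_d-k\widehat\Lambda_n^{(d)}(1,1)$ is then bounded by a Binomial$(d,9p^2)$ variable. By the triangle inequality in $\mathbb R^D$,
$$\big|\mathcal P_n^{(D)}(1,1)^{1/2}-q\,\mathcal Q_n^{1/2}\big|^2=O_P(D^2/n+D^3p^2/n).$$
Under the conditions of (ii), this is $o_P(1)$, and also $p\sqrt D\to0$ and $n/k^2\to0$. So, under those conditions, if either $\mathcal Q_n^*$ or $\mathcal P_n^{(D)}(1,1)$ satisfies (3), the two differ by $o_P(\sqrt D)$. Hence (ii) follows from (i).

*Sufficiency in (i).* By passing to subsequences, we may assume that $D$ is constant or $D\to\infty$. If $D$ is constant, then $k/\sqrt n\to\infty$, and (3) follows from Theorem 3(a) and the comparison above. If $D\to\infty$, Theorem 1 and Propositions 4 and 5 show that (C.1) is asymptotically standard normal. So is $(\chi_D^2-D)/\sqrt{2D}$, and Pólya's theorem yields (3).

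*Necessity in (i).* Suppose $Dk^2/n\le C$ along a subsequence. Place the $k$ ones of $\widetilde I$ successively. The probability that no two lie within circular distance $D$ is at least $(1-3Dk/n)^k\ge e^{-3C}+o(1)$. On this event, $T_n(\widetilde I)$ equals a constant. By Theorem 1 and (C.1), $\mathcal Q_n^*$ lies within $o(\sqrt D)$ of a constant with probability at least $e^{-3C}+o(1)$. In view of (C.2), (3) fails. ∎

### C.1 Proofs of Propositions 4–5

**Proof of Proposition 4.** Take $y=J$. The $X_t$ are then i.i.d. with mean zero, variance one and $EX_t^4\le C/p$. Put $\nu=n+p^{-2}$, so that $s_n^2\asymp nD\nu$. With empty sums equal to zero, define
$$S_d(u)=\sum_{s=d+1}^uX_sX_{s-d},\qquad R_{t,d}=\gamma^2+2S_d(t-D-1),$$
$$W_t=\sum_{d=1}^DX_{t-d}R_{t,d},\qquad M_n=\sum_{t=D+1}^nX_tW_t .$$

*Step 1: martingale approximation.* The difference $T_n(J)-M_n$ consists of three groups of terms.

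- There are $D^2$ quadratic terms with coefficient $\gamma^2$.
- There are $O(nD^2)$ quartic terms with four distinct indices. They come from $s\le d$ or $t-s\le D$.
- There are $nD$ terms of the form $X_uX_{u-d}^2X_{u-2d}=X_uX_{u-2d}+\gamma X_uX_{u-d}X_{u-2d}$.

Within each group, every monomial occurs a bounded number of times. By orthogonality,
$$E(T_n(J)-M_n)^2\le C(D^2/p^2+nD^2+nD/p)=o(s_n^2).$$
Also,
$$EM_n^2=\sum_{t>D}\sum_dER_{t,d}^2=\sum_{t>D}\sum_d\{\gamma^4+4(t-D-1-d)_+\}\sim s_n^2 .$$
This proves the first claim.

*Step 2: fourth moments.* Splitting $S_d(u)$ according to the parity of $\lfloor s/d\rfloor$ gives two sums of independent variables. Hence $ES_d(u)^4\le C(n^2+n/p^2)$ and $ER_{t,d}^4\le C\nu^2$. The vector $(R_{t,d})_d$ is independent of $(X_{t-d})_d$, so
$$EW_t^4\le C\nu^2(D^2+D/p).$$
Lyapunov's condition follows:
$$s_n^{-4}\sum_tE(X_tW_t)^4\le C\Big(\frac1k+\frac n{Dk^2}\Big)\to0 .$$

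*Step 3: conditional variance.* The variable $W_t^2-\sum_dR_{t,d}^2$ is a function of $X_1,\dots,X_{t-1}$. It has mean zero given $X_1,\dots,X_{t-D-1}$. Such variables are uncorrelated at distances greater than $D$. Thus
$$s_n^{-4}E\Big[\sum_t\Big(W_t^2-\sum_dR_{t,d}^2\Big)\Big]^2\le Cs_n^{-4}nD\max_tEW_t^4\le C\Big(\frac Dn+\frac1k\Big)\to0 .$$

Next, expand $\sum_dR_{t,d}^2$ into monomials, using $X_s^2=1+\gamma X_s$. Apart from the constant, there are:

- at most $n$ linear terms, with coefficients $O(D\gamma)$;
- $O(nD)$ quadratic and cubic terms, with coefficients $O(\gamma^2)$;
- $O(n^2D)$ quartic terms, with bounded coefficients.

Therefore, uniformly in $t$,
$$\operatorname{Var}\Big(\sum_dR_{t,d}^2\Big)\le C(nD^2/p+nD/p^2+n^2D)\le CD^2\nu^2(1/k+1/D)=o(s_n^4/n^2).$$
Together with Step 1, these bounds give $s_n^{-2}\sum_tW_t^2\to1$ in probability.

*Step 4: joint convergence.* We have $Z_n=\sqrt{q/n}\sum_tX_t$, and the Lyapunov ratio of this sum is $O(1/k)$. Its conditional covariance with $M_n/s_n$ is $\sqrt{q/n}\sum_tW_t/s_n$. The $W_t$ are centered and uncorrelated at distances greater than $D$, and $EW_t^2\le CD\nu$. So this covariance has second moment $O(D/n)$. The Cramér–Wold device and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) complete the proof. ∎

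**Proof of Proposition 5.** Fix $h\in(0,1]$. Take $w_t\equiv1$ in Proposition 3, and put
$$\mathcal E_h=\{|\widetilde v-1|\le h/\sqrt k,\ \#A\le3h\sqrt k\}.$$
This event depends only on the order statistics of the $V_t$, so it is independent of $\widetilde I$. By Proposition 2, it differs from $\{|Z_n|\le h\}$ by an event of vanishing probability. In particular, $\liminf P(\mathcal E_h)\ge h/2$.

On $\mathcal E_h$, the vector $\widetilde I$ agrees with $J$ outside $A$. Proposition 3 gives
$$E\big[(T_n(\widetilde I)-T_n(J))^2;\mathcal E_h\big]\le C\sum_{j=1}^4(3h\sqrt k)^j(4h/\sqrt k)^js_n^2\le Ch^2s_n^2 .$$
For bounded Lipschitz $\varphi$, independence and the Cauchy–Schwarz inequality yield
$$\limsup_n\big|E\varphi(T_n(\widetilde I)/s_n)-E[\varphi(T_n(J)/s_n)\mid\mathcal E_h]\big|\le C\sqrt h .$$
By Proposition 4, the conditional expectation converges to $E\varphi(N(0,1))$. Let $h\to0$. ∎

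## Appendix D: Proof of Theorem 3

Put $m=k/\sqrt n\to\infty$, and note that $pk=m^2$ and $p\sqrt n=m$. Fix $K\ge3$ and let $H_t=1\{V_t\le K+1\}$. The next two propositions hold under the conditions of Theorem 3 and are proved in Appendix D.1.

**Proposition 6.** *There is a $K$-admissible array such that $p\sum_t\omega_t=o_P(\sqrt n)$ and $\sum_{t>d}\omega_tH_{t-d}=o_P(\sqrt n)$ for $d\le D$.*

**Proposition 7.** *For this array and deterministic $0\le h_n=o(1/m)$, let $\xi_t(v)=1\{|V_t-v|\le\omega_t+h_n\}$. Uniformly in $v\in[0,K]$,*
$$\sum_t\xi_t(v)=o_P(\sqrt n),\qquad\sum_{t>d}\{\xi_t(v)H_{t-d}+H_t\xi_{t-d}(v)\}=o_P(m).$$

**Proof of Theorem 3.** Doob's inequality, applied to the martingale $(N(v)-kv)/(1-pv)$, gives $\sup_{v\le K}|N(v)-kv|=O_P(\sqrt k)$. With Proposition 7 for $h_n=0$, this yields
$$\sup_{0\le v\le K}|\widehat N(v)-kv|=o_P(\sqrt n)=o_P(k/m).$$
So there is $h_n=o(1/m)$ such that, w.p.a.1, $\widehat N(x-h_n)\le kx\le\widehat N(x+h_n)$ for all $x\in[0,K-1]$. On this event,
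$$1\{\widehat V_t\le x-h_n\}\le\widehat I_t(x)\le1\{\widehat V_t\le x+h_n\}.$$
By admissibility, $|\widehat I_t(x)-1\{V_t\le x\}|\le\xi_t(x)$, and both indicators are at most $H_t$. Proposition 7 now shows that, uniformly on $[0,K-1]^2$,
$$\sqrt n\big[\widehat\Lambda_n^{(d)}(x,y)-pxy\big]=\mathcal Z_{n,d}(x,y)+o_P(1),$$
where
$$\mathcal Z_{n,d}(x,y)=\frac1m\sum_{t>d}1\{V_t\le x,V_{t-d}\le y\}-mxy .$$

The summands are $D$-dependent and bounded by $1/m\to0$, and $E\mathcal Z_{n,d}\to0$ uniformly. Pairs of indices that overlap without coinciding contribute $O(np^3/m^2)=O(p)$ to the covariances. Hence, uniformly,
$$\operatorname{Cov}\big(\mathcal Z_{n,d}(x,y),\mathcal Z_{n,d'}(x',y')\big)\to1\{d=d'\}\min(x,x')\min(y,y').$$
The central limit theorem for $D$-dependent arrays (Orey, 1958) gives finite-dimensional convergence to independent Brownian sheets. This proves the first limit.

Along $(x,y)=(2-2z,2z)$, the limiting covariance is that of $2B_d$. Moreover, the increment of $\mathcal Z_{n,d}$ between $z$ and $z'$ has second moment at most $C|z-z'|+o(1)$, uniformly. The integrals can therefore be approximated in probability by Riemann sums, uniformly for large $n$. This gives the second limit. ∎

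### D.1 Proofs of Propositions 6–7

**Proof of Proposition 6.** In case (a), Proposition 1 and the Cauchy–Schwarz inequality give
$$p\sum\omega_t\le\kappa_n\sqrt k,\qquad\sum\omega_tH_{t-d}\le\kappa_n\Big(\sum H_t/p\Big)^{1/2}=O_P(\kappa_n\sqrt n).$$

In case (b), work on the event $\mathcal E$ from the proof of Proposition 1. By (2), $\log\overline F\circ\psi^{-1}$ is Lipschitz on a half-line. So (B.3) shows that $\min(V_t,\widehat V_t)\le K$ implies $V_t\le C$ and $|\widehat V_t-V_t|\le Ce_t$.

By (A.1), with $\ell>1/c$, the largest $t\le n$ with $Ce_t>1$ is $O_P(1)$. W.p.a.1, no index up to that one has $V_t\le C$. We may thus take $\omega_t=\min(Ce_t,1)$. Since $G_t$ is independent of $H_{t-d}$, both sums in the proposition are $O_P(a_nk+1)=o_P(\sqrt n)$. The dependence on $\eta$ and $M$ is removed by the same diagonal argument as before. ∎

**Proof of Proposition 7.** Fix $\delta>0$. After enlarging $h_n$ to $2\delta/m$, it suffices to consider $v$ in a grid of mesh $\delta/m$. This grid has $O(m)$ points.

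Simultaneously for all $v$, the compensators of $\sum\xi_t(v)$ and $\sum\xi_t(v)H_{t-d}$ are at most
$$2p\sum_t(\omega_t+2\delta/m)=4\delta\sqrt n+o_P(\sqrt n)$$
and
$$2p\sum_{t>d}(\omega_t+2\delta/m)H_{t-d}=4(K+1)\delta m+o_P(m),$$
respectively. We have $me^{-\delta m}\to0$ and $\sqrt n\ge m$. So (B.1) and a union bound show that, w.p.a.1, the two sums are at most $C\delta\sqrt n$ and $C\delta m$ at all grid points.

On this event, the compensator of $\sum H_t\xi_{t-d}(v)$ is at most $(K+1)p\sum\xi_t(v)\le C\delta m$. The same union bound applies to this sum. Since $\delta$ is arbitrary, the claim follows. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Write $a=a_n$, $m=k/\sqrt n$, $\widehat{\mathbf h}=(\widehat\theta-\theta^\circ)/a$ and $\bar g=Eg_t$. Note that $a\sqrt k=\tau_n/\sqrt p\to\infty$. Also, $ak\ge am^2=\tau_n^2/a$ grows at least polynomially. The first $(\log n)^2$ indices can therefore be ignored in all counts below.

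*Step 1: expansion of the residuals.* Expand the coefficients in the proof of Theorem 5(i) to second order. This gives $|g_t|\le CG_t$ and, uniformly for $|\theta-\theta^\circ|\le\eta a$,
$$h_t(\theta)/h_t=1+2(\theta-\theta^\circ)'g_t+O(a^2G_t).$$
Choosing $\ell$ large gives $a\max_tG_t^2=o_P(1)$. Hence
$$\log(\widehat\sigma_t(\widehat\theta)/\sigma_t)=a\widehat{\mathbf h}'g_t+o_P(a),$$
uniformly in $(\log n)^2<t\le n$. By the von Mises condition, uniformly over such $t$ with $\min(V_t,\widehat V_t)\le2$,
$$\widehat V_t=V_t\exp\big\{\alpha a\widehat{\mathbf h}'g_t+o_P(a)(1+|g_t|)\big\}.\tag{E.1}$$

Differentiating the GARCH recursion gives, at $\theta^\circ$,
$$2g_t=\frac{(1/h_{t-1},\ \varepsilon_{t-1}^2,\ 1)'+2\beta_1g_{t-1}}{\alpha_0/h_{t-1}+\alpha_1\varepsilon_{t-1}^2+\beta_1}.$$
So $|g_t-g_\infty|\le C(1+|g_{t-1}|)/\varepsilon_{t-1}^2$. Since $\varepsilon_{t-1}$ is independent of $g_{t-1}$,
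$$\sum_t|g_t-g_\infty|J_{t-1}=o_P(k).\tag{E.2}$$

*Step 2: counts at predictable thresholds.* For fixed $\mathbf h\in\mathbb R^3$ and $s,\delta\in\mathbb R$, let
$$u_t=1+a\{s-\alpha\mathbf h'g_t+\delta(1+|g_t|)\},\qquad H_t=H_t(\mathbf h,s,\delta)=1\{V_t\le u_t\}.$$
We have $\max_t|u_t-1|=o_P(1)$, so we may truncate $u_t$ to $[1/2,2]$. Then $E[H_t-J_t\mid\mathcal F_{t-1}]=p(u_t-1)$. Put $b_1=1+E|g_t|$ and $b_2=1+|g_\infty|$. By the ergodic theorem,
$$\sum_t(H_t-J_t)=ak\{s-\alpha\mathbf h'\bar g+\delta b_1+o_P(1)\},\qquad\sum_t|H_t-J_t|=O_P(ak),\tag{E.3}$$
because the martingale parts have predictable variation $O_P(ak)$.

For pairs, write
$$H_tH_{t-1}-J_tJ_{t-1}=(H_t-J_t)J_{t-1}+H_t(H_{t-1}-J_{t-1}).$$
The conditional means of the two terms sum to $p\sum(u_t-1)J_{t-1}$ and $p\sum u_t(H_{t-1}-J_{t-1})$. These are evaluated by (E.2) and (E.3), respectively. The martingale parts have predictable variation $O_P(am^2)$, and so they are $o_P(am^2)$. Thus
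$$\sum_t(H_tH_{t-1}-J_tJ_{t-1})=am^2\big\{2s-\alpha\mathbf h'(\bar g+g_\infty)+\delta(b_1+b_2)+o_P(1)\big\}.\tag{E.4}$$

*Step 3: bracketing.* Fix $\eta,\delta>0$. Cover $\{|\mathbf h|\le\eta\}$ by finitely many balls of radius $\delta/(2\alpha)$. Suppose $\widehat{\mathbf h}$ lies in the ball with center $\mathbf h$, and put $s_\pm=\alpha\mathbf h'\bar g\pm2\delta b_1$. By (E.1), w.p.a.1,
$$H_t(\mathbf h,s_\pm,-\delta)\le1\{\widehat V_t\le1+as_\pm\}\le H_t(\mathbf h,s_\pm,\delta).$$
Since $\sum J_t=k+o_P(ak)$, (E.3) gives $\widehat N(1+as_-)<k<\widehat N(1+as_+)$ w.p.a.1. Consequently,
$$H_t(\mathbf h,s_-,-\delta)\le\widehat I_t\le H_t(\mathbf h,s_+,\delta).$$
Apply (E.4) to both brackets, simultaneously for the finitely many centers. Letting $\delta\to0$ and then $\eta\to\infty$ gives
$$\sum_t(\widehat I_t\widehat I_{t-1}-J_tJ_{t-1})=-\alpha am^2\,\mathbf c'\widehat{\mathbf h}+o_P(am^2).$$
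Dividing by $m$ proves the theorem, with $\mathcal Z_n=\mathcal Z_{n,1}(1,1)$ from Appendix D. ∎

**Proof of Corollary 1.** Here $a_n=n^{2/\alpha-1}$ and $\tau_n=k/n^{3/2-2/\alpha}$. If $\tau_n\to0$, Theorem 3(b) applies. Otherwise, $\tau_n\to\tau\in(0,\infty]$ along a subsequence. By Theorem 4,
$$\mathcal P_n^{(D)}(1,1)\ge\big\{\mathcal Z_n-\alpha\tau_n\mathbf c'\widehat{\mathbf h}+o_P(\tau_n)\big\}^2,\qquad\mathbf c'\widehat{\mathbf h}\xrightarrow{d}\mathbf c'\mathbf W .$$
If $\tau=\infty$, the right-hand side diverges in probability, because $\mathbf c'\mathbf W$ has no atom at zero. If $\tau<\infty$, then along the subsequence
$$\liminf_nP\{\mathcal P_n^{(D)}(1,1)>z^2\}\ge P\{\alpha\tau|\mathbf c'\mathbf W|>2z\}-P\{|N(0,1)|>z\}.$$
This lower bound decays only polynomially in $z$. It therefore exceeds $P\{\chi_D^2>z^2\}$ for large $z$, which rules out the $\chi^2_D$-limit. ∎
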